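# Exact Finite-State Approximation of LR-Regular Grammars with Unknown Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pereira and Wright gave an algorithm that approximates any context-free grammar from above by a finite-state acceptor, and proved it exact for grammars built from left-linear and right-linear components. We refine their algorithm so that it is also exact for every LR-regular grammar that generates a regular language. This includes the LR($k$) grammars of regular languages for all $k$ at once. The algorithm is given no lookahead information, halts on every grammar in doubly exponential time, and is never less accurate than the original. The proof shows that a regular language with an LR-regular grammar of size $n$ has a deterministic acceptor with at most $2^{16^n}$ states, whatever lookahead the grammar needs. This bound is optimal apart from the constant 16.

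## 1 Motivation

A speech recognizer must decide quickly which words may come next, and so it usually works with a finite-state acceptor (FSA). The component that interprets the words needs a phrase-structure grammar. Pereira and Wright [17] proposed compiling the acceptor from the grammar. The result should be *sound*, accepting every sentence of the grammar, and where possible *exact*, accepting nothing else.

Their algorithm is sound for every context-free grammar (CFG). It is exact when each set of mutually recursive nonterminals has left-linear rules or right-linear rules, that is, when the grammar is not self-embedding [16]. By a theorem of Ullian [22], no algorithm is exact for all CFGs that generate regular languages. The question is therefore which self-embedding grammars can be handled exactly.

If a deterministic parser for the grammar is at hand, the regularity tests of Stearns [20] and Valiant [23] supply an exact acceptor whenever one exists. To build that parser one has to know how much lookahead it needs, and the resulting size bound grows with the lookahead. It is undecidable whether a grammar is LR($k$) for some $k$ [11]. The same holds for the larger class of LR-regular grammars [5], whose parsers may consult any fixed regular properties of the unread input (see [21]). A compiler that first searches for a suitable lookahead may thus run forever.

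We show that the search is unnecessary. If an LR-regular grammar generates a regular language, the number of stacks that a shift-reduce recognizer must tell apart is bounded in terms of the size of the grammar alone. This gives a single algorithm that is sound for all CFGs and exact for all LR-regular grammars of regular languages. It also follows that one can decide whether a CFG is LR-regular *and* generates a regular language, although each property is undecidable by itself.

## 2 The Approximation Method

Let $G$ be a CFG with terminals $\Sigma$, nonterminals $N$ and start symbol $S$, and put $V=\Sigma\cup N$. We assume that $L(G)$ is nonempty and that useless symbols have been removed. We add a rule $S'\to S$ with a new symbol $S'\notin V$. The *size* $n$ of $G$ is the number of dotted rules $A\to\alpha\cdot\beta$, including those of the added rule. Thus $|V|\le n$.

We write $L(\beta)$ for the set of terminal strings derivable from $\beta$, and $x^{-1}L$ for $\{y : xy\in L\}$. A *right sentential form* is a string obtained from $S'$ by a rightmost derivation. The symbol $\Rightarrow$ always denotes a rightmost step.

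### 2.1 The Basic Algorithm

The shift-reduce recognizer for $G$ has configurations $(\gamma,y)$, with a stack $\gamma\in V^*$ and unread input $y\in\Sigma^*$. Its moves are:

- **Shift:** $(\gamma,ay)\vdash(\gamma a,y)$ for $a\in\Sigma$.
- **Reduce:** $(\gamma\alpha,y)\vdash(\gamma A,y)$ for a rule $A\to\alpha$ with $A\in N$.

A computation is *accepting* if it ends in $(S,\epsilon)$. The accepting computations from $(\epsilon,w)$ correspond bijectively to the parse trees of $w$.

A *stack congruence* is an equivalence $\equiv$ on $V^*$ with finitely many classes such that $\gamma\equiv\gamma'$ implies $\gamma X\equiv\gamma'X$ for all $X\in V$. Its *flattening* $\mathcal F_\equiv$ is the FSA whose states are the classes $[\gamma]$, with initial state $[\epsilon]$, final state $[S]$, and transitions

$$[\gamma]\xrightarrow{\;a\;}[\gamma a],\qquad [\gamma\alpha]\xrightarrow{\;\epsilon\;}[\gamma A]$$

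for all shift and reduce moves.

This construction is due to Pereira and Wright. Their congruence, which we call $\equiv_{\rm PW}$, reads a stack as a path in the LR(0) machine and identifies two stacks if their paths agree after loops are erased. We put the stacks that label no path in one further class, which becomes a rejecting trap state. The LR(0) machine has at most $2^n$ states, so $\equiv_{\rm PW}$ has $2^{2^{O(n)}}$ classes and can be constructed within that time.

We refine $\equiv_{\rm PW}$ by recording what may follow each rule in progress. For a dotted rule $i=(A\to\alpha\cdot\beta)$, let

$$C_i(\gamma)=\{y\in\Sigma^* : \gamma=\delta\alpha \text{ for some }\delta\text{ such that } \delta Ay \text{ is a right sentential form}\}.$$

The *profile* of $\gamma$ is the column vector $c(\gamma)$ of these $n$ languages.

Profiles can be computed from left to right. Recall the nondeterministic automaton on dotted rules that underlies the LR(0) machine. It starts at $i_0=(S'\to\cdot S)$. It has an $X$-transition from $i=(A\to\alpha\cdot X\beta)$ to $i^+=(A\to\alpha X\cdot\beta)$, and an $\epsilon$-transition from $A\to\alpha\cdot B\beta$ to each $B\to\cdot\eta$.

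A *trace* is a path in this automaton together with a choice of a string in $L(\beta)$ for each $\epsilon$-transition taken out of a dotted rule $A\to\alpha\cdot B\beta$. Its *tail* is the concatenation of the chosen strings, with the latest choice first. Let $H_{j,i}$ be the set of tails of traces from $i$ to $j$ that use only $\epsilon$-transitions. This is a context-free language with a grammar of size polynomial in $n$. Proposition 1 below shows that

$$C_j(\epsilon)=H_{j,i_0},\qquad C_j(\gamma X)=\bigcup_{i=(A\to\alpha\cdot X\beta)}H_{j,i^+}\,C_i(\gamma). \tag{1}$$

Put $\ell=16^n$. Write $\gamma\sim\gamma'$ if, for every $i$, the sets $C_i(\gamma)$ and $C_i(\gamma')$ contain the same strings of length less than $\ell$. By (1), the truncated profile of $\gamma X$ is determined by $X$ and the truncated profile of $\gamma$. Hence $\sim$ is a stack congruence. The basic algorithm is as follows.

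1. Enumerate the truncated profiles by breadth-first search, using (1). Stop early if more than $2^\ell$ are found.
2. If the search stopped early, let $\equiv$ be $\equiv_{\rm PW}$. Otherwise let $\equiv$ be the intersection of $\sim$ and $\equiv_{\rm PW}$.
3. Output $\mathcal F_\equiv$.

Each truncated profile can be stored and updated in time $2^{2^{O(n)}}$, and at most $2^\ell+1$ of them are kept. The running time is therefore $2^{2^{O(n)}}$.

### 2.2 Grammar Decomposition

The *mirror image* of $G$ is obtained by reversing all right-hand sides. The *two-sided approximation* of $G$ is the intersection of the basic approximation of $G$ with the reversal of the basic approximation of its mirror image.

We also keep the decomposition of [17]. For a nonterminal $X$, the subgrammar $\mathrm{def}(X)$ has start symbol $X$ and consists of the rules for $X$ and for the nonterminals mutually recursive with $X$. Other nonterminals are treated as terminals. We compute the two-sided approximation of each subgrammar. Then, starting from $\mathrm{def}(S)$, we repeatedly replace each transition labeled by a nonterminal $Y$ with a copy of the acceptor for $\mathrm{def}(Y)$.

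The *complete algorithm* intersects the acceptor so obtained with the two-sided approximation of $G$ itself. Substitutions are nested to depth at most $n$, so the running time remains $2^{2^{O(n)}}$.

## 3 Formal Properties

Let $\approx$ be an equivalence on $\Sigma^*$ with finitely many classes, all regular. Following Čulik and Cohen [5], we say that $G$ is LR($\approx$) if

$$S'\Rightarrow^*\delta Ay\Rightarrow\delta\alpha y,\qquad S'\Rightarrow^*\delta'Bz\Rightarrow\delta\alpha y',\qquad y\approx y',$$

with $y,y',z\in\Sigma^*$, together imply $\delta'=\delta$, $B=A$ and $z=y'$. The grammar is *LR-regular* if it is LR($\approx$) for some such $\approx$. The LR($k$) condition is the case in which $\approx$ compares the first $k$ symbols.

Refining $\approx$ preserves the condition. By intersecting the syntactic congruences of its classes, we may therefore assume that $\approx$ is compatible with concatenation.

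**Theorem.** *On every CFG $G$ of size $n$, the complete algorithm halts in time $2^{2^{O(n)}}$ with an FSA $\mathcal F$ that has the following properties.*

*(a) $L(G)\subseteq L(\mathcal F)$, and $L(\mathcal F)$ is contained in the Pereira–Wright approximation of $G$, taken with or without decomposition.*

*(b) If $L(G)$ is regular and $G$ or its mirror image is LR-regular, then $L(\mathcal F)=L(G)$.*

*(c) If each $\mathrm{def}(X)$ is left-linear, is right-linear, or satisfies the hypothesis of (b), then $L(\mathcal F)=L(G)$.*

*Moreover, if $G$ is LR-regular and $L(G)$ is regular, then the minimal deterministic acceptor (DFA) for $L(G)$ has at most $2^{16^n}$ states.*

We say that a union of products $\bigcup_i P_iQ_i$ is *without repetition* if each of its strings arises from only one triple $(i,p,q)$ with $p\in P_i$ and $q\in Q_i$.

Every symbol of $G$ derives a terminal string, so unambiguity has two consequences that we use repeatedly. First, each right sentential form has only one rightmost derivation, since two could be extended to derivations of the same terminal string. Second, each configuration $(\gamma,y)$ has at most one accepting computation, since it can be reached from $(\epsilon,xy)$ for any $x\in L(\gamma)$.

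### 3.1 Soundness

**Proposition 1.** *The equations (1) hold for every $G$. If $G$ is unambiguous, the union in (1) is without repetition.*

**Proof.** Consider the tree of a rightmost derivation of $\delta Ay$, where $y\in\Sigma^*$, and the branch from the root to the displayed $A$. No left sibling of a node on that branch has been expanded, so these siblings spell $\delta$. The right siblings have been expanded completely and yield $y$. Conversely, every tree of this shape is the tree of a rightmost derivation.

The branch describes a path with label $\delta$ from $i_0$ to any given dotted rule $A\to\cdot\alpha\beta$. The yields of the right siblings make the path a trace with tail $y$. Every trace from $i_0$ to $A\to\cdot\alpha\beta$ arises in this way. A trace from $i_0$ to $i=(A\to\alpha\cdot\beta)$ consists of such a trace followed by the transitions on $\alpha$.

Hence $C_i(\gamma)$ is the set of tails of traces from $i_0$ to $i$ with label $\gamma$. This gives the first equation, and splitting a trace at its last non-$\epsilon$ transition gives the second.

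Two different triples producing the same string in (1) would give different traces with the same endpoint, label and tail. These would give different rightmost derivations of one right sentential form. ∎

The next proposition is the soundness argument of [17], with a remark on refinement added.

**Proposition 2.** *For every stack congruence $\equiv$, we have $L(G)\subseteq L(\mathcal F_\equiv)$. If $\equiv$ refines $\equiv'$, then $L(\mathcal F_\equiv)\subseteq L(\mathcal F_{\equiv'})$.*

**Proof.** Replacing each stack of an accepting computation by its class gives an accepting path of $\mathcal F_\equiv$. Replacing each $\equiv$-class on such a path by the $\equiv'$-class containing it gives an accepting path of $\mathcal F_{\equiv'}$. ∎

The basic algorithm is therefore sound, and its language is contained in that of the basic algorithm of [17].

### 3.2 Exactness

We first show that flattening is exact when equivalent stacks have equal profiles. Next we show that an LR-regular grammar of a regular language has finitely many profiles. The count obtained there depends on the lookahead, so the main step is to turn finiteness into a bound that depends only on $n$. That bound also shows that strings shorter than $\ell$ distinguish all profiles.

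#### 3.2.1 Continuations

Let $K(\gamma)$ be the set of $y$ such that $(\gamma,y)$ has an accepting computation. Thus $K(\epsilon)=L(G)$. For $A\in N$,

$$K(\delta A)=\{y\in\Sigma^*:\delta Ay\text{ is a right sentential form}\}. \tag{2}$$

Indeed, the reductions of an accepting computation, read backwards, form a rightmost derivation. Conversely, the right-hand side introduced by the last step of a rightmost derivation of $\delta Ay$ from $S$ ends at or after the displayed $A$. Some shifts and one reduction undo that step, and induction applies.

By (2), $C_i(\gamma)$ is empty or of the form $K(\delta A)$ when the left-hand side of $i$ is in $N$. It is empty or $\{\epsilon\}$ when the left-hand side is $S'$.

Call $i=(A\to\alpha\cdot\beta)$ a *kernel* rule if $\alpha\ne\epsilon$ or $i=i_0$, and write $\beta_i$ for $\beta$.

**Proposition 3.** *For every stack $\gamma$,*

$$K(\gamma)=\bigcup_{i\ \mathrm{kernel}}L(\beta_i)\,C_i(\gamma). \tag{3}$$

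*If $G$ is unambiguous, the union is without repetition.*

**Proof.** For $\gamma=\epsilon$, only $i_0$ contributes, and it contributes $L(G)$. Otherwise, take an accepting computation from $(\gamma,y)$ and follow the top cell of $\gamma$.

Suppose that this cell is never popped. Every move leaves a new symbol on top of the stack, and the final stack has length one, so the computation has no moves. Then $\gamma=S$ and $y=\epsilon$. This is the contribution of $S'\to S\cdot$.

Otherwise, consider the reduction that pops the cell. It uses a rule $A\to\alpha\beta$, where $\gamma=\delta\alpha$ and $\alpha\neq\epsilon$. The preceding moves have built $\beta$ above $\gamma$ while reading some $v\in L(\beta)$. The remaining moves accept from $(\delta A,z)$, where $y=vz$. By (2), $z\in C_i(\gamma)$ for $i=(A\to\alpha\cdot\beta)$.

Conversely, each such triple $(i,v,z)$ gives an accepting computation from which the triple can be recovered as above. For unambiguous $G$ there is at most one accepting computation, and hence at most one triple. ∎

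**Proposition 4.** *If $\gamma\equiv\gamma'$ implies $c(\gamma)=c(\gamma')$, then $L(\mathcal F_\equiv)=L(G)$.*

**Proof.** By (3), $K(\gamma)$ depends only on the class $[\gamma]$. The definition of $K$ gives

$$\epsilon\in K(S),\qquad aK(\gamma a)\subseteq K(\gamma),\qquad K(\gamma A)\subseteq K(\gamma\alpha)$$

for every terminal $a$ and every rule $A\to\alpha$ with $A\in N$. By induction on the length of an accepting path, every string accepted from the state $[\gamma]$ belongs to $K(\gamma)$. Taking $\gamma=\epsilon$ gives $L(\mathcal F_\equiv)\subseteq L(G)$, and Proposition 2 gives the reverse inclusion. ∎

#### 3.2.2 LR-Regular Grammars

**Proposition 5.** *If $G$ is LR-regular and $L(G)$ is regular, then $G$ is unambiguous and has finitely many profiles.*

**Proof.** Let $G$ be LR($\approx$), with $\approx$ compatible with concatenation. Taking $y'=y$ in the definition shows that a right sentential form other than $S'$ determines the last step of its derivation. So $G$ is unambiguous.

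Fix $\delta\in V^*$, $A\in N$, and a rightmost derivation $\delta A=\phi_0\Rightarrow\cdots\Rightarrow\phi_k=x$ of a terminal string. We claim that

$$K(\delta A)=\{y'\in x^{-1}L(G) : y'\approx y\text{ for some }y\in K(\delta A)\}. \tag{4}$$

The inclusion from left to right is clear. For the other, let $y\in K(\delta A)$, $y'\approx y$ and $xy'\in L(G)$. All the strings $\phi_ty$ are right sentential forms, and so is $\phi_ky'$.

Suppose that $\phi_{t+1}y'$ is a right sentential form, and write the step $\phi_t\Rightarrow\phi_{t+1}$ as $\eta Bw\Rightarrow\eta\beta w$. Since $wy\approx wy'$, the LR condition says that the form preceding $\eta\beta wy'$ in its derivation is $\eta Bwy'=\phi_ty'$. By downward induction, $\delta Ay'$ is a right sentential form. This proves (4).

Thus $K(\delta A)$ is the intersection of a quotient of $L(G)$ with a union of $\approx$-classes. There are finitely many of each. Hence there are finitely many sets $K(\delta A)$, and finitely many profiles. ∎

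#### 3.2.3 A Dimension Bound

Let $D$ be a division ring whose center contains $\mathbb C$. We regard the space $D^n$ of column vectors as a right vector space over $D$, so that matrices acting from the left are $D$-linear. Ranks are taken over $D$. The dimension of $D^n$ over $\mathbb C$ may be infinite.

**Proposition 6.** *Let $M_X$, for $X\in V$, be $n\times n$ matrices over $D$ with $\sum_X\operatorname{rank}M_X\le n$, and let $c\in D^n$. Let $W$ be the $\mathbb C$-span of all vectors $M_{X_k}\cdots M_{X_1}c$ with $k\ge0$. If $\dim_{\mathbb C}W$ is finite, then $\dim_{\mathbb C}W\le16^n$.*

**Proof.** We may assume $c\neq0$. Let $E$ be the $D$-span of $W$. It is invariant under every $M_X$, and $\dim_DE\le n$. We restrict all operators to $E$, which does not increase their ranks.

Let $\mathcal B$ be the unital $\mathbb C$-algebra generated by the restricted operators. An element of $\mathcal B$ maps $W$ into $W$ and is determined by its action there. Hence $\mathcal B$ is finite-dimensional.

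*Step 1: a triangular form with complex diagonal blocks.* Choose a maximal chain

$$0=E_0\subsetneq E_1\subsetneq\cdots\subsetneq E_r=E$$

of $\mathcal B$-invariant $D$-subspaces, and consider a quotient $Q=E_t/E_{t-1}$. For $0\ne q\in Q$, the space $\mathcal Bq$ is finite-dimensional over $\mathbb C$. It therefore contains a minimal nonzero $\mathcal B$-invariant $\mathbb C$-subspace $Z$.

Burnside's theorem [12] states that a unital algebra acting irreducibly on a finite-dimensional complex vector space induces all linear maps of that space. It follows that a $\mathbb C$-basis $z_1,\dots,z_m$ of $Z$ is independent over $D$. Indeed, given $\sum_j z_jd_j=0$, apply an element of $\mathcal B$ that fixes $z_h$ and kills the other basis vectors. This gives $z_hd_h=0$, so $d_h=0$.

The $D$-span of $Z$ is invariant, so it equals $Q$ by maximality of the chain. Thus $Q$ has a $D$-basis in which $\mathcal B$ acts by complex matrices.

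Lift these bases to a basis of $E$. Let $\mathcal S$ be the set of operators whose matrices in this basis are block diagonal with complex entries, with one block for each quotient. Then

$$M_X=\Delta_X+P_X,\qquad \Delta_X\in\mathcal S,\qquad P_XE_t\subseteq E_{t-1}\quad(1\le t\le r).$$

The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. So $\operatorname{rank}\Delta_X\le\operatorname{rank}M_X$, and therefore $\sum_X\operatorname{rank}P_X\le2n$.

*Step 2: splitting the off-diagonal parts.* Say that an operator $R$ has *level* $t$ if $RE_t=0$ and $RE\subseteq E_t$. We claim that an operator $P$ with $PE_t\subseteq E_{t-1}$ for all $t$ is a sum of at most $\operatorname{rank}P$ operators, each having a level.

If $P\ne0$, let $t$ be largest with $PE_t=0$, and choose $e\in E_{t+1}$ with $Pe\ne0$. Choose a $D$-linear map $\varphi:E\to D$ with $\varphi(Pe)=1$, and put

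$$Rx=(Pe)\,\varphi(Px).$$

Since $Pe\in E_t$, the operator $R$ has level $t$. The operator $P-R$ again maps each $E_s$ into $E_{s-1}$. Its kernel contains both $\ker P$ and $e$, so its rank is smaller than that of $P$. The claim follows by induction.

Apply the claim to all the $P_X$. We obtain operators $R_1,\dots,R_p$ with $p\le2n$, and we fix a level for each.

*Step 3: counting products.* Expanding products of the $M_X$ shows that $W$ is contained in the $\mathbb C$-span of the vectors

$$s_0R_{j_1}s_1R_{j_2}\cdots R_{j_k}s_k\,c,\qquad k\ge0,\quad s_0,\dots,s_k\in\mathcal S. \tag{5}$$

Elements of $\mathcal S$ preserve each $E_t$. So (5) vanishes unless the levels $t_1,\dots,t_k$ of $R_{j_1},\dots,R_{j_k}$ are strictly increasing. A sequence $(j_1,\dots,j_k)$ with this property is determined by its set of entries. There are at most $2^p\le4^n$ such sequences.

Fix one, and put $t_0=0$ and $t_{k+1}=r$. In (5), the operator $s_h$ is applied to a vector of $E_{t_{h+1}}$, so its blocks numbered above $t_{h+1}$ have no effect. For $h\ge1$, its blocks numbered at most $t_h$ have no effect either, because their images are killed by $R_{j_h}$.

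Let $m_h$ be the total size of the remaining blocks, those numbered $t_h+1,\dots,t_{h+1}$. They have at most $m_h^2$ entries, and $\sum_hm_h=\dim_DE\le n$. Since (5) is $\mathbb C$-multilinear in $s_0,\dots,s_k$, the vectors belonging to the fixed sequence span a space of dimension at most

$$\prod_hm_h^2\le\prod_h4^{m_h}\le4^n.$$

Summing over the sequences gives $\dim_{\mathbb C}W\le16^n$. ∎

#### 3.2.4 Short Continuations Suffice

We identify a language with its characteristic series in the ring $\mathbb C\langle\!\langle\Sigma\rangle\!\rangle$ of formal power series in noncommuting variables. The operation $a^{-1}$ extends linearly to series: the coefficient of $y$ in $a^{-1}f$ is that of $ay$ in $f$.

This ring embeds in a division ring $D$ with $\mathbb C$ central. By the Malcev–Neumann theorem, the complex series with well-ordered support over a group with a bi-invariant total order form a division ring, and free groups have such orders [12]. Order the free group on $\Sigma$ first by total exponent sum, and break ties with any bi-invariant order. The result is bi-invariant. It well-orders $\Sigma^*$, because there are finitely many strings of each length.

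**Proposition 7.** *Suppose that $G$ is unambiguous and has finitely many profiles. Then, with $\ell=16^n$:*

1. *there are at most $2^\ell$ profiles;*
2. *each $K(\gamma)$, and in particular $L(G)$, has a DFA with at most $2^\ell$ states;*
3. *$\gamma\sim\gamma'$ if and only if $c(\gamma)=c(\gamma')$.*

**Proof.** Let $M_X$ be the matrix whose $(j,i)$ entry is $H_{j,i^+}$ if $X$ follows the dot in $i$, and zero otherwise. The union in (1) is without repetition, so

$$c(\gamma X)=M_X\,c(\gamma)$$

holds as an identity of series. A dotted rule has at most one symbol immediately after its dot. The matrices $M_X$ thus have at most $n$ nonzero columns altogether, and their ranks sum to at most $n$.

The $\mathbb C$-span $W$ of the profiles is finite-dimensional by hypothesis. Proposition 6 gives $\dim W\le\ell$.

In a space of complex-valued functions of dimension $m$, there are $m$ arguments whose values determine a member of the space. Such a space contains at most $2^m$ functions with values in $\{0,1\}$. Applied to $W$, this proves (1) of the proposition.

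Let $\mathcal U$ be the span of the sets $K(\gamma)$. By Proposition 3, $K(\gamma)$ is the image of $c(\gamma)$ under a fixed $\mathbb C$-linear map. So there are finitely many sets $K(\gamma)$, and $\dim\mathcal U\le\ell$.

We claim that $\mathcal U$ is closed under each $a^{-1}$. An accepting computation from $(\gamma,ay)$ begins with zero or more reductions and then shifts $a$. Hence

$$a^{-1}K(\gamma)=\bigcup_{\gamma'}K(\gamma'a),$$

where $\gamma'$ ranges over the stacks reachable from $\gamma$ by reductions alone. The union is disjoint, because accepting computations are unique. Since $K$ takes finitely many values, only finitely many terms are nonempty. The union is thus a finite sum of members of $\mathcal U$, which proves the claim.

Every quotient $x^{-1}K(\gamma)$ is therefore a member of $\mathcal U$ with coefficients in $\{0,1\}$. There are at most $2^\ell$ of these, which proves the second assertion.

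For the third, let $\mathcal U_t$ consist of the members of $\mathcal U$ that vanish on all strings of length less than $t$. Then

$$\mathcal U_{t+1}=\{f\in\mathcal U : f(\epsilon)=0\text{ and }a^{-1}f\in\mathcal U_t\text{ for all }a\in\Sigma\}.$$

So the decreasing chain $\mathcal U_0\supseteq\mathcal U_1\supseteq\cdots$ is constant from its first repetition onward. Its intersection is zero, and $\dim\mathcal U_0\le\ell$. Hence $\mathcal U_\ell=0$.

Now suppose $\gamma\sim\gamma'$. If the left-hand side of $i$ is in $N$, then $C_i(\gamma)-C_i(\gamma')$ lies in $\mathcal U_\ell$ and is zero. If it is $S'$, both sets are contained in $\{\epsilon\}$, so again they are equal. Thus $c(\gamma)=c(\gamma')$. The converse is immediate. ∎

Let $G$ be LR-regular with $L(G)$ regular. By Propositions 5 and 7, the search in the basic algorithm does not stop early, and stacks equivalent under the chosen congruence have equal profiles. By Proposition 4, the basic algorithm is exact on $G$. Proposition 7 also gives the DFA bound in the Theorem.

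### 3.3 Decompositions

A two-sided approximation is an intersection of sound approximations. It is therefore sound, and it is exact if either factor is.

The language $L(G)$ is obtained from the languages of the subgrammars $\mathrm{def}(X)$ by the same acyclic substitutions that the algorithm applies to their acceptors. Substitution preserves inclusions. Hence the decomposed approximation is sound and is contained in the decomposed approximation of [17]. With Section 3.1, this proves part (a) of the Theorem.

Part (b) follows from Section 3.2, applied to $G$ or to its mirror image.

For part (c), we use the result that the basic algorithm of [17] is exact on left-linear and right-linear grammars (Propositions 3 and 4 there). By our Proposition 2, so is ours. Under the hypothesis of (c), every subgrammar is thus approximated exactly, and the substitutions produce $L(G)$. This completes the proof of the Theorem. ∎

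## 4 Example

Consider the self-embedding LR(1) grammar

$$
\begin{aligned}
S&\to Ud\mid aUe\mid TbR, &\qquad U&\to aaU\mid T,\\
T&\to aTb\mid c, & R&\to e\mid bd\mid bbR.
\end{aligned}
$$

It generates the strings $a^icb^jd$ with $i-j$ even and the strings $a^icb^je$ with $i-j$ odd, a regular language. The first two rules for $S$ cover $i\ge j$ and the third covers $i<j$.

For every $m\ge2$, the stack $a^m$ leads to the LR(0) state with kernel

$$\{U\to aa\cdot U,\quad U\to a\cdot aU,\quad T\to a\cdot Tb\}.$$

Loop erasure therefore identifies $aa$ with $aaa$. Since $aacd$ is a sentence, the basic approximation of [17] also accepts the non-sentence $aaacd$.

Decomposition does not repair this. In $\mathrm{def}(T)$ the stacks $a$ and $aa$ are identified, so the acceptor for $T$ admits $aacb$, and the combined acceptor admits the non-sentence $aacbd$.

Profiles keep the missing parity. For the dotted rule $i=(U\to\cdot T)$, the set $C_i(a^m)$ is $\{d\}$ for even $m$ and $\{e\}$ for odd $m$. By the Theorem, our approximation is exact.

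Now add the rules

$$S\to Pd\mid Qe,\qquad P\to Pf\mid f,\qquad Q\to Qf\mid f.$$

The grammar is no longer LR($k$) for any $k$, because the first reduction of $f$ depends on the last input symbol. It is LR-regular, with lookahead consisting of the first and last unread symbols. The same algorithm remains exact.

## 5 Analysis

The bound on the number of states cannot be improved beyond the constant 16. The familiar grammar

$$S\to aS\mid bS\mid aT_m,\qquad T_j\to T_{j-1}T_{j-1}\ \ (1\le j\le m),\qquad T_0\to a\mid b$$

has size $3m+15$ and is LR($2^m+1$). It generates $\{a,b\}^*a\{a,b\}^{2^m}$, whose minimal DFA has $2^{2^m+1}$ states. The worst-case cost of converting an LR-regular grammar of a regular language to a DFA is thus $2^{2^{\Theta(n)}}$ states.

The grammars treated in Section 3.2 can be described without reference to lookahead, and they can be recognized effectively.

**Proposition 8.** *The following conditions are equivalent, and it is decidable whether an arbitrary CFG satisfies them.*

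*(i) $G$ is LR-regular and $L(G)$ is regular.*

*(ii) $G$ is unambiguous and has finitely many profiles.*

*(iii) $G$ is unambiguous and its right sentential forms make up a regular language.*

**Proof.** Proposition 5 shows that (i) implies (ii). By (2), each $K(\delta A)$ is the intersection of $\Sigma^*$ with a quotient of the set of right sentential forms. So (iii) also implies (ii).

Assume (ii). By Proposition 7, $L(G)$ and the finitely many sets $K(\delta A)$ are regular. The classes $[\delta]$ of the stack congruence $\sim$ are regular too, and $K(\delta A)$ depends only on $[\delta]$ and $A$. The set of right sentential forms is the union of $\{S'\}$, $L(G)$ and the finitely many sets $[\delta]\,A\,K(\delta A)$. This proves (iii).

Still assuming (ii), let $y\approx y'$ mean that $y$ and $y'$ belong to the same sets among $\{\epsilon\}$ and the $K(\delta A)$. If $\delta Ay$ is a right sentential form and $y\approx y'$, then $\delta Ay'$ is one too. For a rule $A\to\alpha$, the unique rightmost derivation of $\delta\alpha y'$ must then end with $\delta Ay'\Rightarrow\delta\alpha y'$. Hence $G$ is LR($\approx$), which proves (i).

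For decidability we use two published results. The LR($\approx$) condition is decidable for a given finite regular partition [5, 10]. Equality of a given regular language with the language of a given unambiguous grammar is decidable [19].

If (i) holds, the partition just constructed is defined by at most $n2^\ell+1$ DFAs, each with at most $2^\ell$ states. Test all partitions of that description, and reject if $G$ fails the LR condition for each. Otherwise $G$ is LR-regular, and so unambiguous. By the Theorem, $L(G)$ is then regular exactly when $L(G)=L(\mathcal F)$, which can be tested. ∎

Regularity alone is undecidable [1], as is the LR-regular property alone [21]. In view of condition (iii), one might hope for an algorithm that is exact whenever the right sentential forms are regular, whether or not the grammar is ambiguous. There is none.

**Proposition 9.** *No algorithm that outputs an FSA for every linear grammar is exact on all linear grammars whose right sentential forms make up a regular language.*

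**Proof.** Given nonerasing morphisms $g,h:\Gamma^*\to\Delta^*$, it is undecidable whether some infinite word $\xi$ satisfies $g(\xi)=h(\xi)$ [18]. Call two strings *comparable* if one is a prefix of the other. By König's lemma, such a $\xi$ exists exactly when $g(u)$ and $h(u)$ are comparable for arbitrarily long $u$.

We may assume that $\Gamma$, $\Delta$ and $\{\#\}$ are disjoint and that $|\Delta|\ge2$. Call $(u,v)\in\Gamma^*\times\Delta^*$ a *mismatch* if $v$ is incomparable with $g(u)$ or with $h(u)$. Extending either component of a mismatch gives a mismatch. Writing $v^R$ for the reversal of $v$, take the linear grammar

$$S\to A_g\mid A_h,\qquad A_f\to a\,A_f\,f(a)^R\mid a\,B\,w^R,\qquad B\to aB\mid Bb\mid\#\mid A_g\mid A_h.$$

Here $f\in\{g,h\}$, $a\in\Gamma$, $b\in\Delta$, and $w$ ranges over the strings in $\Delta^*$ of length at most $|f(a)|$ that are not prefixes of $f(a)$.

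The string $uBv^R$ is a sentential form exactly when $(u,v)$ is a mismatch. The string $uA_fv^R$ is one exactly when $(u,v)$ is a mismatch or $v=f(u)$. Necessity follows by induction on derivations. For sufficiency, a mismatch is derived by passing to $B$ at the first disagreeing position. The language generated consists of the strings $u\#v^R$ with $(u,v)$ a mismatch.

Suppose that no $\xi$ exists. Then every pair with both components sufficiently long is a mismatch. Also, in each of the relations just described, fixing one component leaves a regular set of values for the other. Each relation is therefore a finite union of products of regular sets. So the sentential forms, all of which are right sentential forms, make up a regular language.

Now suppose that the algorithm exists. Run it on this grammar and determinize the output, obtaining a complete DFA with $m$ states. We claim that $\xi$ exists exactly when $g(u)$ and $h(u)$ are comparable for some $u$ of length $m$. This contradicts undecidability.

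One direction of the claim is clear. For the other, suppose that such a $u$ exists but no $\xi$ does. The DFA is then exact. Let $v$ be the shorter of $g(u)$ and $h(u)$. Then $|v|\ge m$ and the DFA rejects $u\#v^R$. Pumping on both sides of $\#$ gives rejected strings with both parts arbitrarily long. These encode mismatches, contrary to exactness. ∎

## 6 Related Work and Conclusions

Stack congruences, flattening and the decomposition into subgrammars come from Pereira and Wright [17]. The regularity of non-self-embedding grammars goes back to Chomsky [3], and Nederhof [16] gives a direct construction of their acceptors and compares many approximation methods. Further methods are due to Grimley Evans [8], Mohri and Nederhof [15], and Eğecioğlu [6]. To our knowledge, none of these methods has been proved exact even on all LR(1) grammars of regular languages.

The closest results on exact conversion concern deterministic pushdown automata. Stearns [20] bounded the size of an equivalent DFA by a triple exponential. Valiant [23] reduced this to a double exponential, which is necessary by an example of Meyer and Fischer [14]. Göller and Parys [7] extend the doubly exponential bound to weak bisimulation of pushdown systems with deterministic $\epsilon$-moves.

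These bounds are in the size of the machine. Applied through the canonical parser of an LR($k$) grammar, Valiant's bound is triply exponential in the grammar for fixed $k$, and it grows with $k$. Ours is doubly exponential in the grammar and does not depend on the lookahead. That independence is what allows one terminating algorithm to cover all LR-regular grammars.

Several ingredients of the proof are borrowed. Profiles are the lookahead sets of Knuth's construction [11] without truncation. The use of the Malcev–Neumann embedding to obtain dimension arguments for automata is due to Harju and Karhumäki [9]. Reduction to irreducible blocks is standard in the study of finite matrix semigroups (see [13]), and the descending chain in Proposition 7 is standard for rational series [2]. The step specific to the present problem is Proposition 6 and its application to profiles. It bounds a dimension over $\mathbb C$, known only to be finite, in terms of a dimension over a division ring.

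We have not implemented the algorithm, and the cutoff $16^n$ is far too large for practical use. Any smaller cutoff remains sound and at least as accurate as [17]. We do not know whether nondeterministic acceptors of singly exponential size suffice for the whole class. Nor do we know whether an approximation algorithm can be exact for every unambiguous grammar of a regular language. Such an algorithm would decide regularity for unambiguous grammars, a problem listed as open in [4].
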